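# A Short Proof of Post-Selection Persistency for Tensor Product Smoothing Spline Regression and Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional smoothing spline ANOVA models can be fitted one interaction order at a time, with each order searched only among the variables retained at the previous one. Tan, Lu, Zhang and Liu (2019) showed that the resulting estimators are post-selection persistent, both for regression and for graphical models. Their proofs rest on the bracketing entropy of Sobolev balls and on a maximal inequality obtained by chaining. We give one elementary argument that proves both theorems, with the same rates and the same range of interaction orders. The excess risk is bounded by the largest of finitely many norms of sample means, and this maximum is controlled by a second order Taylor expansion. No entropy bound, chaining, symmetrization, contraction or concentration inequality is used, and every auxiliary result is proved. The argument needs only two moments of the response, and it remains valid when the support is selected from the sample used for fitting.

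**Keywords:** Persistency, smoothing spline ANOVA, score matching, Nemirovski's inequality, Sobolev embedding

## 1. Introduction

A basic question about a high-dimensional estimator is whether it predicts almost as well as the best member of its model class, even when the class does not contain the truth. Greenshtein and Ritov (2004) called such estimators persistent. Their analysis of the lasso, like that of Juditsky and Nemirovski (2000), uses the fact that the squared error risk is quadratic in the coefficients. The excess risk is then controlled by the largest error in a finite list of empirical second moments. Nardi and Rinaldo (2008) proved persistency for the group lasso with finite-dimensional groups.

When the components are unknown functions, the list of second moments is infinite. Ravikumar et al. (2009) handled this for additive models by empirical process methods. Tan et al. (2019) extended that approach to the smoothing spline ANOVA decomposition (Lin, 2000), fitted by their layer-wise procedure LASER. Their main theorems bound the excess risk at the $r$th layer by

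$$
O_P\left(\tau^2\sqrt{\frac{r s_{r-1}^2\log d}{n}}\right)\qquad\text{and}\qquad O_P\left(\tau^2\sqrt{\frac{r^3 s_{r-1}^2\log d}{n}}\right)
$$

for regression and for graphical models, respectively. Here $\tau$ is the constraint level and $s_{r-1}$ is the number of components already selected. The proofs import three results: the bracketing entropy of Sobolev balls (Nickl and Pötscher, 2007), a rule for bracketing products (Kosorok, 2007), and the bracketing maximal inequality (van der Vaart, 2000, Corollary 19.35).

We know of no other published proof of these theorems, but the literature on multiple kernel learning suggests a second route for regression. It has four steps: embed the Sobolev space in the bounded functions, symmetrize, remove the loss by the contraction inequality (see Bartlett and Mendelson, 2002), and apply a maximal inequality for Rademacher sums in several Hilbert spaces (Cortes et al., 2010; Kakade et al., 2012; Maurer and Pontil, 2012). An unbounded response needs further care, because the squared error is then not uniformly Lipschitz.

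In this paper, we show that the finite-dimensional argument of Greenshtein and Ritov (2004) suffices. If we group the second moments by the pair of components they belong to, each group is a single square-summable vector, and there are finitely many groups. Only two facts are then needed: the Sobolev embedding, and a maximal inequality that applies directly to the sample means. We prove each in a paragraph from Taylor's formula. Compared with the original proof, all three imported results disappear. The embedding is no added cost, since their sup-norm entropy bound already contains it. Compared with the kernel route, symmetrization and contraction disappear, and neither an unbounded response nor the score matching loss needs a separate probabilistic argument.

The ingredients are classical, and our contribution is their assembly. Hilbert space representations of these quadratic risks appear in Bach (2008) for regression and in Sriperumbudur et al. (2017) for score matching. The maximal inequality is a version of Nemirovski's inequality, proved by his method of expanding a smooth potential along the partial sums; see Dümbgen et al. (2010) and, for block norms, Juditsky and Nemirovski (2008). Our potential combines the hyperbolic cosine of a norm, as in Pinelis (1994), with log-sum-exp smoothing, as in Nesterov (2005). The embedding is proved by Sobolev's device of averaging Taylor's formula (see Brenner and Scott, 2008, Chapter 4).

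Section 2 states a bound for a generic quadratic loss. Sections 3 and 4 specialize it to regression and to graphical models, and Section 5 contains some remarks. All proofs are in the appendices.

## 2. A Generic Bound for Layer-Wise Learning

We first fix the function classes and the estimator. We then state the bound from which both theorems follow.

### 2.1 Problem Setup and Notation

Let $d\ge2$, and fix an integer smoothness level $m\ge1$. Let $\mathcal J_r$ be the collection of nonempty subsets of $\{1,\dots,d\}$ with at most $r$ elements. Each is the set of entries of some $r$-tuple, so $|\mathcal J_r|\le d^r$.

For $J\in\mathcal J_r$, the Sobolev space $W_J$ is the completion of the smooth functions on $[0,1]^J$ under the norm

$$
\|g\|_{(m)}^2=\sum_{|\alpha|\le m}\|D^\alpha g\|_{L^2}^2 .
$$

The tensor product space $\mathcal H_J$ of Tan et al. (2019) is generated by products of univariate Sobolev functions with integral zero. It is a subspace of $W_J$ and is given this norm. (Their display (3) omits the squares on the right. Read literally, it defines a smaller unit ball, to which our bounds also apply.)

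Fix an orthonormal basis of each $W_J$, and write $\theta_J\in\ell^2$ for the coefficient vector of $f_J\in W_J$. Thus $\|\theta_J\|=\|f_J\|_{(m)}$, where $\|\cdot\|$ is the $\ell^2$ norm. For $u,v\in\ell^2$, we regard the array $u\otimes v=(u_kv_l)_{k,l}$ as another element of $\ell^2$. It satisfies

$$
\|u\otimes v\|=\|u\|\,\|v\|,\qquad \langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle .
$$

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $\mathbb E_n$ denote the sample average. A loss $\mathcal L$ has risk $R(f)=\mathbb E\mathcal L(Z,f)$ and empirical risk $\widehat R(f)=\mathbb E_n\mathcal L(Z,f)$. The dimension, the law of $Z$ and the tuning parameter may vary with $n$.

### 2.2 The Layer-Wise Estimator

At layer $r$, LASER starts from the collection $\mathcal S=\mathcal S^{(r-1)}$ of components selected so far. It forms a collection $\sigma(\mathcal S)$ of candidate interactions of the next order from the variables in the largest members of $\mathcal S$. At the first layer, $\mathcal S$ is empty and the candidates are the $d$ main effects. We use only that $\mathcal S$ and $\sigma(\mathcal S)$ are disjoint subsets of $\mathcal J_r$. Put $s_{r-1}=\max(1,|\mathcal S|)$.

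The class $\mathcal F^{(r)}$ consists of the functions $f=\sum_{J\in\mathcal S\cup\sigma(\mathcal S)}\beta_Jg_J$ with

$$
g_J\in\mathcal H_J,\qquad \mathbb E g_J=0,\qquad \|g_J\|_{(m)}\le1,\qquad \sum_{J\in\mathcal S}\beta_J^2+\sum_{J\in\sigma(\mathcal S)}|\beta_J|\le\tau .
$$

As in the proofs of Tan et al. (2019), the estimator $\widehat f^{(r)}$ is a measurable minimizer of $\widehat R$ over $\mathcal F^{(r)}$.

Set $f_J=\beta_Jg_J$, with $f_J=0$ for the unused $J\in\mathcal J_r$. By the Cauchy–Schwarz inequality, every $f\in\mathcal F^{(r)}$ satisfies

$$
f=\sum_{J\in\mathcal J_r}f_J,\qquad \sum_{J\in\mathcal J_r}\|\theta_J\|\le M:=\sqrt{s_{r-1}\tau}+\tau. \tag{1}
$$

This is the only property of $\mathcal F^{(r)}$ that the bounds use. In particular, one may center empirically or add normalization constraints.

### 2.3 Post-Selection Persistency

The estimator is post-selection persistent if, given $\mathcal S^{(r-1)}$, its excess risk

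$$
\mathcal E_r=R(\widehat f^{(r)})-\inf_{f\in\mathcal F^{(r)}}R(f)
$$

tends to zero in probability. The next proposition bounds $\mathcal E_r$ for any loss that is quadratic in the coefficients.

**Proposition 1.** *Suppose that $\mathbb E|\mathcal L(Z,0)|<\infty$ and that, for all $f=\sum_{J\in\mathcal J_r}f_J$ with $f_J\in W_J$,*

$$
\mathcal L(z,f)-\mathcal L(z,0)=\sum_{J\in\mathcal J_r}\langle\theta_J,\psi_J(z)\rangle+\sum_{J,K\in\mathcal J_r}\langle\theta_J\otimes\theta_K,\psi_{JK}(z)\rangle . \tag{2}
$$

*Here the maps $\psi_a$, $a\in\mathcal J_r\cup\mathcal J_r^2$, are measurable and $\ell^2$-valued, with $\|\psi_a(z)\|\le B(z)$ and $\mathbb EB(Z)^2\le b^2$. Let $\Delta=\max_a\|(\mathbb E_n-\mathbb E)\psi_a\|$. Then, simultaneously for all supports and all $\tau>0$,*

$$
\mathcal E_r\le2(M+M^2)\,\Delta\le12\,s_{r-1}\max(\tau,1)^2\,\Delta, \tag{3}
$$

*and*

$$
\mathbb E\Delta\le6b\sqrt{\frac{r\log d}{n}}. \tag{4}
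$$

The variable $\Delta$ does not involve the support, which makes conditioning easy. Suppose that $\tau\ge\tau_0$ for a constant $\tau_0\in(0,1]$, and put

$$
T=\frac{\mathcal E_r}{b\,\tau^2\sqrt{rs_{r-1}^2\log d/n}},\qquad C=\frac{72}{\tau_0^2}.
$$

By (3) and (4), $T$ is at most a nonrandom multiple of $\Delta$ whose mean is at most $C$. Markov's inequality gives two conclusions.

1. If the support is fixed, or independent of the sample, then $\mathbb P(T>t\mid\mathcal S^{(r-1)})\le C/t$ for every value of the support. This is the setting of the original proofs, which treat the observations as independent copies of $Z$ given the support.
2. If the support depends on the sample in any way, then still $\mathbb ET\le C$, so $\mathbb P(T>t)\le C/t$. Moreover, for each $\eta>0$, outside a set of supports of probability at most $\eta$ we have $\mathbb E[T\mid\mathcal S^{(r-1)}]\le C/\eta$, and hence $\mathbb P(T>t\mid\mathcal S^{(r-1)})\le C/(\eta t)$.

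Thus $T=O_P(1)$ both conditionally and unconditionally. The theorems below hold in each of these senses.

## 3. Nonparametric Regression

Let $Z=(X,Y)$ with $X\in[0,1]^d$, and let $\mathcal L(z,f)=(y-f(x))^2$. We assume no model for the regression function or for the law of $X$.

### 3.1 Post-Selection Persistency under Squared Error

The following is Theorem 1 of Tan et al. (2019), with the dependence of the constant made explicit.

**Theorem 1.** *Let $\mathbb EY^2\le\nu^2$ and $\tau\ge\tau_0$, for constants $\nu$ and $\tau_0>0$. For every $1\le r<2m$, given $\mathcal S^{(r-1)}$,*

$$
R(\widehat f^{(r)})-\inf_{f\in\mathcal F^{(r)}}R(f)=O_P\left(\tau^2\sqrt{\frac{rs_{r-1}^2\log d}{n}}\right),
$$

*with a constant depending only on $m$, $\nu$ and $\tau_0$. In particular, post-selection persistency holds whenever $\tau=o([n/(rs_{r-1}^2\log d)]^{1/4})$.*

The proof, in Appendix A, consists of expanding the square to obtain (2). The condition $r<2m$ enters only to make evaluation at a point a bounded functional on $W_J$. Two moments of $Y$ suffice because the term $y^2$ cancels in (2).

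### 3.2 The Role of the Two Constants

The constants $\nu$ and $\tau_0$ are not displayed in the original statement, but its proof relies on both. It places the response in a uniformly bounded class, and it absorbs all terms of lower order in $\tau$ into $\tau^2$. The rate is false if either constant is dropped.

**Example 1.** Let $r=1$ and $d=2$. Let $U$ and $\epsilon$ be independent uniform signs, and set $X_1=X_2=(1+U)/2$ and $Y=\nu\epsilon$. The centering condition reads $g(0)=-g(1)$. Hence $f(X)=\mu U$ for each $f\in\mathcal F^{(1)}$, and $\mu$ ranges over $[-c\tau,c\tau]$. Here $c$ is the norm of the functional $g\mapsto g(1)$ on the centered subspace of $\mathcal H_{\{1\}}$. It is finite by Lemma 2 in Appendix E, and positive because the subspace contains $x-1/2$.

Writing $\zeta=\mathbb E_n(\epsilon U)$, we have $R(f)=\nu^2+\mu^2$ and $\widehat R(f)=\nu^2-2\mu\nu\zeta+\mu^2$. Therefore

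$$
\mathcal E_1=\min(\nu^2\zeta^2,\,c^2\tau^2).
$$

If $(\nu,\tau)=(1,1/n)$ or $(\nu,\tau)=(n,1)$, the central limit theorem gives $\mathcal E_1=c^2\tau^2$ with probability tending to one. This is not $O_P(\tau^2/\sqrt n)$.

For small $\tau$, the first bound in (3) remains valid. It also shows that persistency itself needs no lower bound on $\tau$ when $s_{r-1}$ is bounded, as Tan et al. (2019) take it to be. Indeed, put $\rho=\sqrt{r\log d/n}$. Since trivially $\mathbb E\Delta\le2b$, we get

$$
\mathcal E_r=O_P\big((\sqrt\tau+\tau^2)\min(1,\rho)\big)=O_P\big((\tau^2\rho)^{1/4}+\tau^2\rho\big).
$$

## 4. Nonparametric Graphical Models

Now let $Z=X$ have density $p$ on $[0,1]^d$, to be approximated by densities $q_f\propto e^{-f}$. Throughout this section $r<2(m-2)$. By Lemma 2, the members of $\mathcal F^{(r)}$ then have bounded continuous derivatives up to order two.

### 4.1 Score Matching Loss

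Let $w_j=w_j(x_j)$ be differentiable weights with $|w_j|,|w_j'|\le\omega$ for a constant $\omega$. These are the functions $r_j$ of Tan et al. (2019), and a standard choice is $x_j(1-x_j)$. The weighted Fisher divergence and the score matching loss are

$$
R(p,q)=\frac12\sum_{j=1}^d\int p\,w_j^2\Big(\partial_j\log\frac pq\Big)^2dx,
$$

$$
\mathcal L(x,f)=\sum_{j=1}^d\Big\{-2w_jw_j'\,\partial_jf-w_j^2\,\partial_j^2f+\frac12w_j^2(\partial_jf)^2\Big\}. \tag{5}
$$

We work under the regularity conditions that the original theorem requires. The density $p$ is locally absolutely continuous in each coordinate on $(0,1)^d$. The divergence $R(p,q_0)$ from the uniform density is finite, since otherwise all the risks being compared are infinite. Finally, for the functions $f$ under consideration,

$$
p\,w_j^2\,\partial_jf\to0\quad\text{as }x_j\to0\text{ or }x_j\to1,\qquad j=1,\dots,d. \tag{6}
$$

The next identity is due to Hyvärinen (2005, 2007), and was adapted to the cube by Janofsky (2015) and Tan et al. (2019). We prove it in Appendix C for completeness.

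**Lemma 1.** *Under these conditions, $R(p,q_f)=R(p,q_0)+\mathbb E\mathcal L(X,f)$.*

### 4.2 Post-Selection Persistency under Fisher Divergence

Let $\mathcal Q^{(r)}=\{q_f:f\in\mathcal F^{(r)}\}$, and let $\widehat p^{(r)}\propto\exp(-\widehat f^{(r)})$ be the estimator obtained from the loss (5). The following is Theorem 2 of Tan et al. (2019). Their proof likewise uses $\tau\ge\tau_0$, when it absorbs two terms of order $\tau$ into one of order $\tau^2$.

**Theorem 2.** *Assume the conditions of Section 4.1, and let $\tau\ge\tau_0>0$. For every $1\le r<2(m-2)$, given $\mathcal S^{(r-1)}$,*

$$
R(p,\widehat p^{(r)})-\inf_{q\in\mathcal Q^{(r)}}R(p,q)=O_P\left(\tau^2\sqrt{\frac{r^3s_{r-1}^2\log d}{n}}\right),
$$

*with a constant depending only on $m$, $\omega$ and $\tau_0$. In particular, post-selection persistency holds whenever $\tau=o([n/(r^3s_{r-1}^2\log d)]^{1/4})$.*

Both differences from Theorem 1 can be read off (5). The loss evaluates second derivatives, so $m$ becomes $m-2$. Each component contributes up to $r$ terms, so $b$ gains a factor $r$. The proof is in Appendix D, and the last paragraph of Section 3.2 covers small $\tau$ here as well.

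## 5. Discussion

We have derived both persistency theorems for LASER from one bound on finitely many sample means. The argument also gives a little more than was originally stated. The tuning parameter may be chosen from the data, since (3) holds for all $\tau$ at once. For $\tau\ge1$ we have $M+M^2\le4(s_{r-1}\tau+\tau^2)$, so the factor $s_{r-1}\tau^2$ in both rates improves to $s_{r-1}\tau+\tau^2$.

The method depends on the loss being quadratic. For other losses, such as the logistic loss, contraction remains the natural tool. As in the original analysis, the results concern the minimizer over the Sobolev-constrained class $\mathcal F^{(r)}$, and not the truncated basis approximation used in computation.

## Appendix A. Proof of Theorem 1

Since $r<2m$, Lemma 2 gives $f_J(x_J)=\langle\theta_J,\phi_J(x)\rangle$ with $\|\phi_J(x)\|\le\kappa$, where $\kappa$ depends only on $m$. Hence $(y-f)^2-y^2=-2yf+f^2$ has the form (2), with

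$$
\psi_J(z)=-2y\,\phi_J(x),\qquad\psi_{JK}(z)=\phi_J(x)\otimes\phi_K(x).
$$

Proposition 1 applies with $B(z)=2\kappa|y|+\kappa^2$ and $b=2\kappa\nu+\kappa^2$. The theorem is the statement $T=O_P(1)$ of Section 2.3. ∎

## Appendix B. Proof of Proposition 1

Let $G(f)=(\mathbb E_n-\mathbb E)[\mathcal L(\cdot,f)-\mathcal L(\cdot,0)]$. By (1), (2) and the Cauchy–Schwarz inequality, every $f\in\mathcal F^{(r)}$ satisfies

$$
|G(f)|\le\Delta\sum_J\|\theta_J\|+\Delta\sum_{J,K}\|\theta_J\|\,\|\theta_K\|\le(M+M^2)\Delta .
$$

Since $\widehat R(\widehat f^{(r)})\le\widehat R(f)$, it follows that

$$
R(\widehat f^{(r)})-R(f)\le G(f)-G(\widehat f^{(r)})\le2(M+M^2)\Delta .
$$

Taking the supremum over $f$ and using $M\le2\sqrt{s_{r-1}}\max(\tau,1)$ proves (3).

For (4), apply Lemma 3 to $\xi_i=(\psi_a(Z_i)-\mathbb E\psi_a)_a$. Each block has norm at most $B(Z_i)+b$, so we may take $A=2b$. The number of blocks is $N\le2d^{2r}$, so $\log(2N)\le4r\log d$. Therefore $\mathbb E\Delta\le2b\sqrt{8r\log d/n}\le6b\sqrt{r\log d/n}$. ∎

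## Appendix C. Proof of Lemma 1

We have $\partial_j\log(p/q_f)=\partial_j\log p+\partial_jf$. Expanding the square gives

$$
R(p,q_f)-R(p,q_0)=\sum_{j=1}^d\Big\{\int w_j^2\,\partial_jf\,\partial_jp\,dx+\frac12\mathbb E\big[w_j^2(\partial_jf)^2\big]\Big\}.
$$

The integral converges absolutely by the Cauchy–Schwarz inequality, since $R(p,q_0)<\infty$. Integrate it by parts in $x_j$. The boundary terms vanish by (6), leaving $-\mathbb E[\partial_j(w_j^2\partial_jf)]$. This is the expectation of the first two terms in (5). ∎

## Appendix D. Proof of Theorem 2

Since $r<2(m-2)$, Lemma 2 gives vectors $\phi_J^{(j)}(x)$ and $\phi_J^{(jj)}(x)$ of norm at most $\kappa$ that represent $\partial_jf_J$ and $\partial_j^2f_J$ for $j\in J$. These derivatives vanish for $j\notin J$. Hence (5) has the form (2), with

$$
\psi_J=-\sum_{j\in J}\big(2w_jw_j'\,\phi_J^{(j)}+w_j^2\,\phi_J^{(jj)}\big),\qquad
\psi_{JK}=\frac12\sum_{j\in J\cap K}w_j^2\,\phi_J^{(j)}\otimes\phi_K^{(j)} .
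$$

Their norms are at most $3r\omega^2\kappa$ and $r\omega^2\kappa^2/2$. As $\kappa\ge3$, Proposition 1 applies with $B=b=r\omega^2\kappa^2$. By Lemma 1, the excess Fisher divergence equals $\mathcal E_r$, so the theorem is again the statement $T=O_P(1)$. ∎

## Appendix E. Auxiliary Results from Taylor's Formula

This appendix proves the two facts used above. Lemma 2 is the Sobolev embedding, and Lemma 3 is the maximal inequality.

**Lemma 2.** *Let $\kappa=(2m+1)e^m$, and let $\gamma$ be a multi-index on $J$ with $|J|<2(m-|\gamma|)$. Every $f_J\in W_J$ has a version with continuous derivatives up to order $|\gamma|$. There is a measurable map $\phi_J^\gamma:[0,1]^d\to\ell^2$ such that, for all $f_J$ and $x$,*

$$
D^\gamma f_J(x_J)=\langle\theta_J,\phi_J^\gamma(x)\rangle,\qquad\|\phi_J^\gamma(x)\|\le\kappa .
$$

*We write $\phi_J$ when $\gamma=0$.*

*Proof.* First let $f_J$ be smooth. Put $g=D^\gamma f_J$, $k=m-|\gamma|$ and $H=\sum_{|\alpha|\le k}|D^\alpha g|/\alpha!$. For $x,y\in[0,1]^J$ we have $|(x-y)^\alpha|\le1$. Taylor's formula about $y$, with integral remainder, therefore gives

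$$
|g(x)|\le H(y)+k\int_0^1t^{k-1}H\big(x+t(y-x)\big)\,dt .
$$

The map $y\mapsto x+t(y-x)$ sends the cube into itself with Jacobian $t^{|J|}$. By the Cauchy–Schwarz inequality, $\int H(x+t(y-x))\,dy\le t^{-|J|/2}\|H\|_{L^2}$. Integrating over $y$ and using $k-|J|/2\ge1/2$, we obtain

$$
|g(x)|\le\Big(1+\frac{k}{k-|J|/2}\Big)\|H\|_{L^2}\le(2m+1)\|H\|_{L^2}.
$$

Since $\sum_\alpha(\alpha!)^{-2}\le e^{|J|}\le e^{2m}$, we also have $\|H\|_{L^2}\le e^m\|f_J\|_{(m)}$. Thus $\sup|D^\gamma f_J|\le\kappa\|f_J\|_{(m)}$.

This bound holds for every derivative of order at most $|\gamma|$. A Cauchy sequence of smooth functions in $W_J$ therefore converges uniformly together with these derivatives, and the bound extends to all of $W_J$. So $\theta_J\mapsto D^\gamma f_J(x_J)$ is a linear functional on $\ell^2$ of norm at most $\kappa$. Let $\phi_J^\gamma(x)$ be the vector representing it. Its coordinates are derivatives of the basis functions, so they are continuous in $x$ and the map is measurable. ∎

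For $u=(u_1,\dots,u_N)\in(\ell^2)^N$, write $\|u\|_{\max}=\max_a\|u_a\|$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent mean zero random elements of $(\ell^2)^N$ with $\mathbb E\|\xi_i\|_{\max}^2\le A^2$, where $A>0$. Then*

$$
\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_{\max}\le A\sqrt{\frac{2\log(2N)}{n}} .
$$

*Proof.* Define $\Psi(u)=\log\sum_a\cosh\|u_a\|$. Then $\Psi(0)=\log N$ and

$$
\|u\|_{\max}-\log2\le\Psi(u)\le\|u\|_{\max}+\log N .
$$

Along a line $x_t=x+ty$ in $\ell^2$, the polynomial $Q(t)=\|x_t\|^2$ has $Q''=2\|y\|^2$ and $(Q')^2\le4Q\|y\|^2$. Hence $(Q^k)''\le2k(2k-1)Q^{k-1}\|y\|^2$ for each integer $k\ge1$. Dividing by $(2k)!$ and summing the power series gives

$$
\frac{d^2}{dt^2}\cosh\|x_t\|\le\|y\|^2\cosh\|x_t\| .
$$

So $F(t)=\sum_a\cosh\|u_a+th_a\|$ satisfies $(\log F)''\le F''/F\le\|h\|_{\max}^2$, and Taylor's formula yields

$$
\Psi(u+h)\le\Psi(u)+\Psi'(u)h+\tfrac12\|h\|_{\max}^2 . \tag{7}
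$$

Here $\Psi'(u)h=F'(0)/F(0)$ is linear in $h$. Its absolute value is at most $\|h\|_{\max}$, because $\sinh\le\cosh$.

Let $V_i=\xi_1+\dots+\xi_i$ and $\lambda>0$. Apply (7) with $u=\lambda V_{i-1}$ and $h=\lambda\xi_i$. The linear term has mean zero, since $\xi_i$ is centered and independent of $V_{i-1}$. Taking expectations and summing over $i$ gives

$$
\lambda\,\mathbb E\|V_n\|_{\max}-\log2\le\mathbb E\Psi(\lambda V_n)\le\log N+\tfrac12n\lambda^2A^2 .
$$

The choice $\lambda=\sqrt{2\log(2N)/(nA^2)}$ completes the proof. ∎
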